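# Learning Curves of Higher-Order Graph Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many semi-supervised methods fit the observed labels exactly and extend them over a graph by minimizing a quadratic regularizer, such as a power $L^s$ of the Laplacian. We determine the risk of these methods when the labels are noisy. First, we prove a risk formula that is exact to leading order for every target. It holds for any graph and any positive semidefinite regularizer whose diagonal entries are comparable and whose associated walk rarely returns to its start. Second, we obtain matching upper and lower bounds on random geometric graphs over the $d$-dimensional torus, for every order $s\ge1$ and every Sobolev smoothness. They reveal two critical orders. For $s\le d/4$, the minimax rate is lost as soon as the ratio of unlabeled to labeled points diverges. For $d/4<s<d/2$, it survives up to an explicit polynomial ratio. For $s>d/2$, it survives every ratio. Third, we extend the last conclusion to smooth densities on closed manifolds.

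## 1 Introduction

A standard way to use unlabeled data is to build a similarity graph, fix the observed labels, and take the smoothest extension. Measuring smoothness by the graph Laplacian $L$ gives harmonic interpolation (Zhu et al., 2003). Measuring it by $L^s$ gives the higher-order methods of Belkin et al. (2004) and Zhou & Belkin (2011). These methods have no ridge parameter, and they reproduce every error in the labels.

Their statistical behavior is not well understood. With a fixed number of labels, harmonic interpolation degenerates as the unlabeled sample grows (Nadler et al., 2009). Avoiding this requires $s>d/2$ and a small graph bandwidth (Dunlop et al., 2020; Weihs & Thorpe, 2024). For a growing number of labels, Calder et al. (2023) proved rates for $s=1$ without noise, and asked what happens with noise. Belkin et al. (2018) pointed out that interpolating noisy labels on graphs works well empirically, and explained this on the complete graph. For $s>1$ the maximum principle and the random walk representation are unavailable. To our knowledge, no rate for noisy labels has been published for these higher-order interpolants.

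Our first contribution is *a risk formula for general graphs and regularizers* (Theorem 1). If each node is labeled with probability $p$, exact interpolation acts on the unlabeled nodes like an explicit spectral filter whose strength is set by $p$. The formula has the correct leading constant.

Our second contribution is *the full learning curve on the torus* (Theorem 2). Besides bias and variance, it has a third term caused by the irregular positions of the points. This term never dominates for harmonic interpolation, but it can decide the rate at higher orders. Optimizing the bandwidth shows how much unlabeled data each order can tolerate (Corollary 3).

Our third contribution is *minimax optimality on manifolds* (Theorem 4). For $s>d/2$, tuning the bandwidth alone gives the optimal rate, however large the unlabeled sample is.

Section 5 lists limitations. Appendix A discusses further related work and the origin of our tools, and Appendix B contains the proofs.

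## 2 Deriving a Spectral Filter from Exact Interpolation

Let $A\in\mathbb R^{N\times N}$ be symmetric and positive semidefinite, with positive diagonal $D=\operatorname{diag}(A)$. We write $\|\cdot\|$ for Euclidean and operator norms, $\langle u,v\rangle_N=u^\top v/N$, and $\|u\|_N^2=\langle u,u\rangle_N$.

Let $\chi_1,\dots,\chi_N$ be independent Bernoulli$(p)$ variables with $p\le1/2$, and let $\chi=\operatorname{diag}(\chi_i)$. Node $i$ is labeled if $\chi_i=1$. The expected number of labels is $n=pN\ge1$. The labels are $y_i=f^*_i+\xi_i$. The $\xi_i$ are centered, have variances $\sigma_i^2$, and are independent of each other and of $\chi$.

> **Problem.** Determine the error on the unlabeled nodes of the interpolant
> $$\hat f\in\arg\min\{u^\top Au:\ u_i=y_i\text{ whenever }\chi_i=1\},\qquad \mathrm{err}=\frac1{(1-p)N}\sum_{i:\chi_i=0}(\hat f_i-f_i^*)^2 .$$

### 2.1 An Exact Identity

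Put $P=I-D^{-1}A$. If $A$ is a graph Laplacian, this is the transition matrix of the random walk. In general $P$ can have negative entries, but its eigenvalues are real and at most $1$. Define
$$F=pP\big(I-(1-p)P\big)^{-1}=p\big(pD+(1-p)A\big)^{-1}(D-A).\tag{1}$$
Thus $F/p$ is obtained from $P$ by the inverse Laplacian transformation $\lambda\mapsto\lambda/(1-\alpha\lambda)$ (Zhou et al., 2003; Zhai et al., 2024, Example 1), with $\alpha=1-p$.

Let $g=P\hat f$. The optimality conditions say that $\hat f=\chi y+(I-\chi)g$, so $g$ is the prediction at every unlabeled node. Put $\Delta=\chi/p-I$. Multiplying by $P$ and using $I-\chi=(1-p)I-p\Delta$ gives
$$(I+F\Delta)\,g=F\chi y/p.\tag{2}$$
Since $\Delta$ is centered, this suggests that $g\approx Ff^*+F\chi\xi/p$.

### 2.2 The Risk Formula

The risk of this approximation is
$$R=\|(I-F)f^*\|_N^2+\frac1n\sum_j\sigma_j^2\|Fe_j\|^2 .$$
Its accuracy is governed by
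$$\theta=\max_i\Big[P^2+P^2\big(I-(1-p)P\big)^{-1}\Big]_{ii},\qquad \kappa=\frac{\max_iA_{ii}}{\min_iA_{ii}} .$$
For a Laplacian, $\theta$ is comparable to the largest expected number of returns of a walk that is killed with probability $p$ at each step.

> **Theorem 1.** There are absolute constants $c,C>0$ with the following property. If $0<\theta\le c/\log(2n)$, there is an event $\mathcal G$, depending only on $A$, $p$ and $\chi$, with $\mathbb P(\mathcal G)\ge1-e^{-c/\theta}$, on which $\hat f$ is unique. For every $f^*$ and every noise distribution as above,
> $$\Big|\sqrt{\mathbb E[\mathrm{err}\,\mathbf 1_{\mathcal G}]}-\sqrt R\Big|\le C\kappa^{1/2}\theta^{1/4}\sqrt R .$$

*Remark.* The condition on $\theta$ is optimal up to its constant. For the Laplacian of disjoint cliques of size $k$, we have $\theta\asymp1/(pk)$. If $pk=\frac14\log n$, then with probability tending to one some clique has no label, and $\hat f$ is not unique. For the Laplacian of any unweighted graph of minimum degree $k$, we have $\theta\le2/(pk)$. On geometric graphs $\theta$ can be much smaller, and the theorem then applies even when most nodes have no labeled neighbor.

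The proof first inverts $I+F\Delta$ by matrix concentration. That step alone bounds the variance through $\operatorname{tr}|F|$, which can exceed the correct quantity $\operatorname{tr}F^2$ by a power of $N$. We remove this loss by solving exactly for the effect of each label on itself before estimating the remainder.

## 3 Uniform Data: The Full Learning Curve

This section and the next use the following setting.

**Assumption 1.** The points $x_1,\dots,x_N$ are i.i.d. from a measure $\mu$ with smooth positive density on a smooth closed connected Riemannian manifold $\mathcal X$ of dimension $d$.

**Assumption 2.** $A=L^s$ for a real $s\ge1$, where
$$(Lu)_i=\frac1N\sum_jW(x_i,x_j)(u_i-u_j),\qquad W(x,y)=\varepsilon^{-d-2}\eta\big(\mathrm{dist}(x,y)/\varepsilon\big).$$
The function $\eta\ge0$ is bounded and measurable, vanishes outside $[0,1]$, and is bounded away from zero on $[0,1/2]$. The distance is geodesic, or Euclidean in a smooth isometric embedding.

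**Assumption 3.** $f_i^*=f^*(x_i)$, where $\|f^*\|_{H^t(\mathcal X)}\le1$ for some $t>0$. The noise has variance $\sigma^2>0$, and $(\chi,\xi)$ is independent of the points.

From now on, constants may depend on $\mathcal X,\mu,\eta,s,t,\sigma$, but not on $N,p,\varepsilon$. Define
$$k=N\varepsilon^d,\qquad \varrho=N/n,\qquad h=\varepsilon\varrho^{1/(2s)},\qquad \tau=\min\{t,2s\},$$
$$\mathcal D_a=1+\int_1^{1/\varepsilon}\frac{z^{d-1}\,dz}{(1+(hz)^{2s})^a}\qquad(a=1,2).$$
Here $k$ is the order of the degrees, and $h$ will be the length over which the interpolant averages labels. For $h\le1$,
$$\mathcal D_2\asymp\Gamma h^{-d},\qquad \Gamma=\begin{cases}1,&s>d/4,\\ \log\varrho,&s=d/4,\\ \varrho^{(d-4s)/(2s)},&s<d/4.\end{cases}\tag{3}$$

Call a bandwidth *admissible* if
$$\varepsilon\le\varepsilon_0,\qquad k\ge C_0\log N,\qquad n\ge C_1\mathcal D_1\log(2n),$$
for suitable constants. The second condition is the connectivity scale. If $s<d/2$, then $\mathcal D_1/n\lesssim1/n+1/k$. So for large $n$ and $C_0$ the third condition follows from the second. If $s>d/2$ and $h\le1$, the third condition reads $nh^d\gtrsim\log n$.

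For each admissible bandwidth, Appendix B.2 gives an event $\mathcal G'$ of probability at least $1-n^{-10}$ that does not depend on $f^*$ or the noise. We study
$$\mathcal R(\varepsilon)=\sup_{\|f^*\|_{H^t}\le1}\mathbb E[\mathrm{err}\,\mathbf 1_{\mathcal G'}].$$
Lower bounds on $\mathcal R$ also hold without the indicator.

**Results overview.** Theorem 2 gives the risk at each admissible bandwidth, and Corollary 3 optimizes it. The benchmark is the minimax rate $n^{-2t/(2t+d)}$, which cannot be improved even when $\mu$ is known (Stone, 1982).

> **Theorem 2.** Let $\mu$ be uniform on the flat torus $\mathbb R^d/\mathbb Z^d$, with its geodesic distance. For every admissible bandwidth,
> $$\mathcal R(\varepsilon)\asymp\min\{1,h\}^{2\tau}+\frac{\mathcal D_2}{n}+\frac{\varepsilon^2}{k}.$$

*Remark.* For $s>d/4$, the first two terms are the usual bias and variance of a spline filter of order $s$ with penalty $h^{2s}=\varepsilon^{2s}/p$. The third term does not come from label noise. The neighbors of a point are off center by about $\varepsilon/\sqrt k$, so even a smooth target has a component of that size at high graph frequencies. Interpolation does not recover this component. It is dominated by the other terms when $s=1$ or $d\le4$.

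Define
$$h_1=\Big(\frac\Gamma n\Big)^{\frac1{2\tau+d}},\qquad h_2=\Big(\frac{\varrho^{(d-2s-2)/(2s)}}n\Big)^{\frac1{2\tau+d-2}},\qquad h_3=\Big(\frac{\varrho^{(d-2s)/(2s)}\log N}n\Big)^{\frac1d},$$
with $h_2$ replaced by $0$ when $d\le4$.

> **Corollary 3.** In the setting of Theorem 2, let $s\ne d/2$, let $n\to\infty$, and let $N\ge2n$. Then
> $$\inf_{\varepsilon\text{ admissible}}\mathcal R(\varepsilon)\asymp\min\{1,\max(h_1,h_2,h_3)\}^{2\tau}.$$
> The minimax rate is never attained if $t>2s$. If $t\le2s$, then:
>
> (i) For $s\le d/4$, it is attained if and only if $N=O(n)$.
>
> (ii) For $d/4<s<d/2$, it is attained if and only if
> $$\varrho^{\frac{d-2s}{2s}}\log N\lesssim n^{\frac{2t}{2t+d}}\qquad\text{and}\qquad\varrho^{\frac{d-2s-2}{2s}}\lesssim n^{\frac2{2t+d}}.$$
> (iii) For $s>d/2$, it is attained for every $N$.

*Remark.* Either condition in (ii) can be the binding one. For $(d,s,t)=(10,3,4)$, the third term of Theorem 2 decides, and the minimax rate is attained exactly when $N=O(n^{4/3})$. For every $s<d/2$, the tuned risk tends to zero if and only if $n\gg N^{1-2s/d}(\log N)^{2s/d}$. At $s=d/2$ and $t\le2s$, Theorem 2 gives the minimax rate whenever $\log N\log n=o(n^{2t/(2t+d)})$.

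## 4 Non-uniform Data: Optimal Rates on Manifolds

Our variance estimates hold on every manifold. Only the bias calculation in Theorem 2 uses translation invariance. In general we prove a coarser bias bound, which suffices above the second critical order.

> **Theorem 4.** Under Assumptions 1–3, every admissible bandwidth with $h\le1$ satisfies
> $$\mathcal R(\varepsilon)\lesssim h^{2\tau}+\frac{\mathcal D_2}n+\frac1k .$$
> In particular, let $s>d/2$ and $t\le2s$. For all sufficiently large $n$ and all $N\ge2n$, the bandwidth $\varepsilon=n^{-1/(2t+d)}(n/N)^{1/(2s)}$ is admissible and gives $\mathcal R(\varepsilon)\lesssim n^{-2t/(2t+d)}$.

*Remark.* The constant is uniform in $N$, even when $N$ is superexponential in $n$. This is possible because the condition in Theorem 1 involves $\log n$ and not $\log N$.

## 5 Conclusion

Exact interpolation at randomly labeled nodes regularizes by an amount determined by the labeling rate and the diagonal of the regularizer. On geometric graphs, this gives a three-term learning curve with critical orders $d/4$ and $d/2$.

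**Limitations and open problems.** The matching bounds for all orders are proved for uniform data on the torus. For other densities and $s<d/2$, it is open whether $1/k$ in Theorem 4 can be replaced by $\varepsilon^2/k$. Our upper bounds exclude an event of small probability, on which the interpolant need not be unique. We do not treat boundaries, bandwidths below the connectivity scale, or data-driven choices of $\varepsilon$.

## References

- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- M. Belkin, D. Hsu, P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.
- M. Belkin, I. Matveeva, P. Niyogi. Regularization and semi-supervised learning on large graphs. *COLT*, 2004.
- D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory*, 2014.
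- J. Calder, D. Slepčev, M. Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. *Res. Math. Sci.*, 2023.
- D. Cioranescu, F. Murat. Un terme étrange venu d'ailleurs. *Collège de France Seminar*, 1982.
- C. Du, Y. Zhao, F. Wang. On consistency of graph-based semi-supervised learning. *ICDCS*, 2019.
- M. Dunlop, D. Slepčev, A. Stuart, M. Thorpe. Large data and zero noise limits of graph-based semi-supervised learning algorithms. *Appl. Comput. Harmon. Anal.*, 2020.
- N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. Preprint, 2025.
- N. García Trillos, R. Murray, M. Thorpe. Rates of convergence for regression with the graph poly-Laplacian. arXiv:2209.02305, 2022.
- A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 2011.
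- F. Göbel, G. Blanchard. Volume doubling condition and a local Poincaré inequality on unweighted random geometric graphs. arXiv:1907.03192, 2019.
- A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. *AISTATS*, 2021.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- T. Liang, A. Rakhlin. Just interpolate: Kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.
- X. Mai, R. Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. *JMLR*, 2018.
- S. Mercer, Y. van Gennip. Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948, 2026.
- B. Nadler, N. Srebro, X. Zhou. Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data. *NeurIPS*, 2009.
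- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.
- P. Rosa, J. Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. arXiv:2405.20909, 2024.
- P. Soven. Coherent-potential model of substitutional disordered alloys. *Phys. Rev.*, 1967.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- U. von Luxburg, A. Radl, M. Hein. Hitting and commute times in large random neighborhood graphs. *JMLR*, 2014.
- A. Weihs, M. Thorpe. Consistency of fractional graph-Laplacian regularization in semi-supervised learning with finite labels. *SIAM J. Math. Anal.*, 2024.
- R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.
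- D. Zhou, O. Bousquet, T. Lal, J. Weston, B. Schölkopf. Learning with local and global consistency. *NeurIPS*, 2003.
- X. Zhou, M. Belkin. Semi-supervised learning by higher order regularization. *AISTATS*, 2011.
- X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

# Appendix

## A Related Work

### A.1 Regression and Interpolation on Graphs

Calder et al. (2023) identified the length $\varepsilon/\sqrt p$, which is our $h$ for $s=1$. Their noiseless bounds are in the uniform norm, while ours are in mean square. Du et al. (2019) proved consistency of harmonic interpolation when unlabeled points are few relative to labeled ones. Mai & Couillet (2018) computed asymptotics for high-dimensional Gaussian mixtures.

Green et al. (2021) and García Trillos et al. (2022) studied penalized regression with every node labeled. The dimension threshold $d=4$ in the former has the same spectral origin as our threshold $s=d/4$.

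Implicit regularization by interpolation is known for high-dimensional models and for spiked kernels (Bartlett et al., 2020; Liang & Rakhlin, 2020; Haas et al., 2023). The role of the diagonal $D$ is related to the degeneracy of commute times (von Luxburg et al., 2014). The term $pD$ in (1) is a discrete analogue of the term that Cioranescu & Murat (1982) found in perforated domains.

### A.2 Techniques

The rescaling in Step 2 of Appendix B.1 is a single-site resummation, as used in the physics of disordered media (Soven, 1967). Appendix B.2 combines the argument of Nash (1958) with a graph-to-manifold comparison in the style of Burago et al. (2014). Related inequalities appear in Göbel & Blanchard (2019), Rosa & Rousseau (2024), and Mercer & van Gennip (2026). Bounding the variance of a solution by its sensitivity to local changes, as in Lemma 7, follows Gloria & Otto (2011). Measuring the consistency error in a dual norm, as in Appendix B.5, is also central to García Trillos et al. (2025).

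## B Proofs

### B.1 Proof of Theorem 1

We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). Let $Y_i$ be independent centered symmetric matrices with $\|Y_i\|\le a$ and $\sum_i\mathbb EY_i^2\preceq\Sigma$. With $v=\|\Sigma\|$ and $x\ge\sqrt v+a/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}\Sigma}v\exp\Big(-\frac{x^2/2}{v+ax/3}\Big).$$

Put $b=(I-F)f^*$ and $z=-b+F\chi\xi/p$, so that $\mathbb E\|z\|^2=NR$. In Steps 1 and 2 we assume $D=I$, so $P$ and $F$ are symmetric. Note that $-1\le\Delta_i\le1/p$ and $\mathbb E\Delta_i^2\le1/p$.

**Step 1: Invertibility.** Since $P\preceq I$ and $p\le1/2$, we have $\|F\|\le1$. The matrix $K=pP^2(I-(1-p)P)^{-1}$ is positive semidefinite, and $K_{ii}\le p\theta$.

Let $X=|F|^{1/2}$. For $0<\delta\le1/2$, split $X=X_0+X_1$ according to whether the corresponding eigenvalue of $P$ has modulus at most $\delta$ or more than $\delta$. Then
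$$X_0^2\preceq2p\delta I,\qquad X_1^2\preceq K/\delta .$$
Taking $\delta=\sqrt\theta$ shows that
$$\ell:=\max_i\|Xe_i\|^2/p\le3\sqrt\theta\le1/2 .$$
In particular, $|F_{ii}|\le p\ell$ and $\|Fe_i\|^2\le p\ell$.

Now take $\delta=1/100$, and set $\mathcal G=\{\|X_1\Delta X_1\|\le1/100\}$. The summands $\Delta_iX_1e_ie_i^\top X_1$ have norm at most $100\theta$. Their total variance is at most $100\theta X_1^2$, and $\operatorname{tr}X_1^2\le100n\theta\le n$.

Let $\Sigma$ be $100\theta$ times the matrix obtained by raising one largest eigenvalue of $X_1^2$ to $1$. Bernstein's inequality gives
$$\mathbb P\big(\|X_1\Delta X_1\|\ge1/200\big)\le16n\,e^{-c'/\theta}$$
for an absolute $c'>0$. Changing one $\chi_j$ changes this norm by at most $100\theta\le1/200$. So, for small enough $c$,
$$\mathbb P(\mathcal G^c)\le e^{-c/\theta},\qquad\mathbb P(\mathcal G^c\mid\chi_j=1)\le e^{-c/\theta}\quad\text{for all }j.\tag{4}$$

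We always have $\|X_0|\Delta|X_0\|\le0.02$. Since $|\Delta|\preceq\Delta+2I$, on $\mathcal G$ we also have $\|X_1|\Delta|X_1\|\le2.01$. Cauchy–Schwarz on the cross terms gives
$$\|X\Delta X\|\le0.02+0.01+2\sqrt{0.02\cdot2.01}<1/2 .$$
Write $F=XJX$ with $J=\operatorname{sign}(F)$. Then $\det(I+F\Delta)=\det(I+JX\Delta X)\ne0$, and $(I+F\Delta)^{-1}F=X(I+JX\Delta X)^{-1}JX$. Hence on $\mathcal G$, equation (2) determines $g$ and $\hat f$, and
$$\|(I+F\Delta)^{-1}Fv\|\le2\|Xv\|\qquad\text{for all }v.\tag{5}$$

**Step 2: The remainder.** By (2),
$$(I+F\Delta)(g-Ff^*)=Fw,\qquad w=\chi\xi/p+\Delta b .$$
The $w_j$ are independent and centered, and
$$V:=\sum_j\|Fe_j\|^2\,\mathbb Ew_j^2\le\frac1p\sum_j\sigma_j^2\|Fe_j\|^2+\ell\|b\|^2\le NR .$$
Let $F^o$ be the off-diagonal part of $F$, and put $\tilde w_i=w_i/(1+F_{ii}\Delta_i)$. Then $\tilde w+\Delta F\tilde w=w+\Delta F^o\tilde w$. On $\mathcal G$ this gives
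$$g-f^*-z=F\Delta b+F(\tilde w-w)-(I+F\Delta)^{-1}F\Delta F^o\tilde w .\tag{6}$$

The first term satisfies $\mathbb E\|F\Delta b\|^2\le\ell\|b\|^2$.

For the second term, $|F_{ii}\Delta_i|\le\ell\le1/2$ gives $|\tilde w_i-w_i|\le2\ell|w_i|$. The means
$$m_i:=\mathbb E\tilde w_i=-b_iF_{ii}\,\mathbb E\frac{\Delta_i^2}{1+F_{ii}\Delta_i}$$
satisfy $|m_i|\le2\ell|b_i|$. By independence, $\mathbb E\|F(\tilde w-w)\|^2\le4\ell^2(\|b\|^2+V)$.

For the third term, we use (5) and expand
$$X\Delta F^o\tilde w=\sum_i\Delta_i(F^om)_i\,Xe_i+\sum_{i\ne j}\Delta_i(\tilde w_j-m_j)F_{ij}\,Xe_i .$$
Each summand is centered in each of its indices. So summands with different index sets $\{i\}$ or $\{i,j\}$ are uncorrelated. Each pair occurs twice, and $\mathbb E\Delta_i^2\|Xe_i\|^2\le\ell$. Therefore
$$\mathbb E\|X\Delta F^o\tilde w\|^2\le\ell\|F^om\|^2+2\ell\sum_j\|Fe_j\|^2\,\mathbb E\tilde w_j^2\le16\ell^3\|b\|^2+8\ell V .$$
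Together with (6), these bounds give $\mathbb E[\mathbf 1_{\mathcal G}\|g-f^*-z\|^2]\le C\sqrt\theta\,\mathbb E\|z\|^2$.

**Step 3: General diagonals and unlabeled nodes.** Apply Steps 1 and 2 to $D^{-1/2}AD^{-1/2}$, with target $D^{1/2}f^*$ and noise $D^{1/2}\xi$. This conjugates $P$ and $F$ by $D^{1/2}$, preserves $\theta$, and multiplies $\hat f,g,z$ by $D^{1/2}$. In the original variables we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}\|g-f^*-z\|^2]\le C\kappa\sqrt\theta\,NR.\tag{7}$$

Conditioning on $\chi_i=0$ in the $i$-th coordinate gives
$$\frac{\mathbb E\|(I-\chi)z\|^2}{1-p}=NR-\frac1p\sum_j\sigma_j^2F_{jj}^2 .$$
Since $P_{jj}=0$, we have $F_{jj}=(1-p)(PF)_{jj}$. Cauchy–Schwarz in the symmetric variables gives $F_{jj}^2\le\kappa\theta\|Fe_j\|^2$. So the subtracted sum is at most $\kappa\theta NR$.

Averaging over $\xi$ and using (4) gives $\mathbb E[\mathbf 1_{\mathcal G^c}\|z\|^2]\le e^{-c/\theta}NR$. Thus
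$$\Big|\frac{\mathbb E[\mathbf 1_{\mathcal G}\|(I-\chi)z\|^2]}{(1-p)N}-R\Big|\le(\kappa\theta+2e^{-c/\theta})R .$$
Since $\hat f=g$ on unlabeled nodes, (7) and the triangle inequality in $L^2(\mathbb P)$ finish the proof. ∎

### B.2 Evaluating the Formula on Geometric Graphs

Let $\mu_N$ be the empirical measure, and let $\mathcal E(u)=\langle u,Lu\rangle_N$. Balls in this subsection are geodesic. For small $\varepsilon$, adjacent nodes are within geodesic distance $2\varepsilon$.

Let $U_\alpha$ be the Voronoi cells of a maximal $\varepsilon/20$-separated set, so $\mu(U_\alpha)\asymp\varepsilon^d$. Define
$$\mathcal A=\{\tfrac12\mu(U_\alpha)\le\mu_N(U_\alpha)\le2\mu(U_\alpha)\text{ for all }\alpha\}.$$
For large $C_0$, Chernoff's bound gives $\mathbb P(\mathcal A^c)\le N^{-10}$. On $\mathcal A$, we have $L_{ii}\asymp\varepsilon^{-2}$ and $\|L\|\lesssim\varepsilon^{-2}$, and every ball of radius $2\varepsilon$ contains $O(k)$ nodes.

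Let $\bar u_\alpha$ be the average of $u$ over the nodes in $U_\alpha$, and let $\bar u$ be the corresponding step function on $\mathcal X$. Write $\alpha\sim\beta$ if the cell centers are within $3\varepsilon$, allowing $\alpha=\beta$. On $\mathcal A$,
$$\sum_{\alpha\sim\beta}\Big[\int_{U_\alpha}(u-\bar u_\beta)^2d\mu_N+\varepsilon^d(\bar u_\alpha-\bar u_\beta)^2\Big]\lesssim\varepsilon^2\mathcal E(u).\tag{8}$$
Indeed, if the centers are within $\varepsilon/5$, then $W\gtrsim\varepsilon^{-d-2}$ on $U_\alpha\times U_\beta$. Jensen's inequality bounds the bracket by $C\varepsilon^2$ times the energy of the edges between these cells. Every other pair $\alpha\sim\beta$ is joined along a geodesic by boundedly many such pairs, and each such pair is used boundedly often.

Let $\nu_i$ be the spectral measure of $L$ at $e_i$, so that $\int\psi\,d\nu_i=\psi(L)_{ii}$. Let $\Pi_\Lambda=\mathbf 1_{[0,\Lambda]}(L)$.

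**Lemma 5.** *There is $c_1>0$ such that the following hold on $\mathcal A$.*

*(a) The second smallest eigenvalue of $L$ is $\gtrsim1$.*

*(b) If $v$ is supported in a ball of radius $2\varepsilon$ and $\Lambda\ge1$, then $\|\Pi_\Lambda v\|^2\lesssim\varepsilon^d\Lambda^{d/2}\|v\|^2$. This also holds for the graph with any one node deleted.*

*(c) $\int(\lambda-L_{ii})^2d\nu_i\lesssim\varepsilon^{-4}/k$.*

*(d) For $1\le\Lambda\le c_1\varepsilon^{-2}$, we have $\nu_i([0,\Lambda])\lesssim\Lambda^{d/2}/N$ and $\operatorname{rank}\Pi_\Lambda\asymp\Lambda^{d/2}$.*

*Proof.* Take a partition of unity $\pi_\alpha$ with Lipschitz constants $O(1/\varepsilon)$, supported within $\varepsilon/5$ of the cell centers. Put $\tilde u=\sum_\alpha\bar u_\alpha\pi_\alpha$. On $U_\alpha$ we have $\tilde u-\bar u_\alpha=\sum_{\beta\sim\alpha}(\bar u_\beta-\bar u_\alpha)\pi_\beta$. So (8) and the definition of $\mathcal A$ give
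$$\|\nabla\tilde u\|_{L^2}^2\lesssim\mathcal E(u),\qquad\|u\|_N^2\lesssim\|\tilde u\|_{L^2}^2+\varepsilon^2\mathcal E(u),\qquad\|\tilde u\|_{L^1}\lesssim\|u\|_{L^1(\mu_N)} .$$
The map $u\mapsto\tilde u$ preserves constants, so the Poincaré inequality on $\mathcal X$ proves (a).

The Nash inequality on $\mathcal X$ states that $\|v\|_{L^2}^2\lesssim r^2\|\nabla v\|_{L^2}^2+r^{-d}\|v\|_{L^1}^2$ for $0<r\le1$. It yields
$$\|u\|_N^2\lesssim r^2\mathcal E(u)+r^{-d}\|u\|_{L^1(\mu_N)}^2\qquad(\varepsilon\le r\le1).\tag{9}$$

For (b), normalize $\|v\|_N^2=\varepsilon^{-d}$. Then $\|v\|_{L^1(\mu_N)}\lesssim1$, and the heat semigroup does not increase this norm. Let $J(a)=\|e^{-aL}v\|_N^2\le\varepsilon^{-d}$. While $J$ exceeds a large constant $C'$, apply (9) with $r=(C'/J)^{1/d}$ to get
$$J'=-2\mathcal E(e^{-aL}v)\le-cJ^{1+2/d}.$$
Hence $J(a)\lesssim1+a^{-d/2}$. Since $\|\Pi_\Lambda v\|_N^2\le e^2J(1/\Lambda)$, this proves (b). Deleting one node leaves all cell counts of order $k$, so the same proof applies.

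The vector $v=(L-L_{ii})e_i$ is supported on the $O(k)$ neighbors of $i$, and its entries are $O(\varepsilon^{-2}/k)$. This proves (c).

Choose $c_1$ so that $c_1\varepsilon^{-2}\le\frac12\min_iL_{ii}$. Applying (b) to this $v$ gives $\varepsilon^{-4}\nu_i([0,\Lambda])\lesssim\varepsilon^{d-4}\Lambda^{d/2}/k$. This is the first claim of (d), and summing over $i$ bounds the rank from above.

For the lower bound, take $\asymp r^{-d}$ tent functions of radius $r$ whose supports are more than $2\varepsilon$ apart. If $r/\varepsilon$ is large enough, each has Rayleigh quotient $O(r^{-2})$. They are orthogonal for both $\langle\cdot,\cdot\rangle_N$ and $\mathcal E$. Apply the min–max principle with $r=C\Lambda^{-1/2}$, decreasing $c_1$ if needed. For bounded $\Lambda$, the rank is at least one. ∎

**Lemma 6.** *Let $\varphi(x)=\min\{1,x\}^{2s}$. On $\mathcal A$, for every vector $f$,*
$$\kappa\lesssim1,\qquad\theta\lesssim\frac{\mathcal D_1}n,\qquad\sum_i\|Fe_i\|^2\asymp\mathcal D_2,\qquad\|(I-F)f\|_N^2\asymp\langle f,\varphi(h^2L)f\rangle_N .$$

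*Proof.* By Jensen's inequality, $L_{ii}^s\le A_{ii}\le\|L\|^s$. So $A_{ii}\asymp\varepsilon^{-2s}$ and $\kappa\lesssim1$. Since $A_{ii}$ is the $\nu_i$-mean of $\lambda^s$, Lemma 5(c) gives
$$\int(\lambda^s-A_{ii})^2d\nu_i\le\int(\lambda^s-L_{ii}^s)^2d\nu_i\lesssim\varepsilon^{-4s}/k .\tag{10}$$

Define $d\tilde\nu_i=N(1-\lambda^s/A_{ii})^2d\nu_i$. It has mass $1$ at zero and total mass $O(\varepsilon^{-d})$. On $[0,c_1\varepsilon^{-2}]$, it lies between $N\nu_i/4$ and $N\nu_i$. By Lemma 5(d), for all $\Lambda\ge0$,
$$\tilde\nu_i([0,\Lambda])\lesssim\min\{1+\Lambda^{d/2},\varepsilon^{-d}\}\asymp\frac1N\sum_j\tilde\nu_j([0,\Lambda]).$$
Put $I_{a,i}=\int(1+h^{2s}\lambda^s)^{-a}d\tilde\nu_i$. The integrand is decreasing, so comparing distribution functions gives
$$I_{a,i}\lesssim\mathcal D_a\asymp\frac1N\sum_jI_{a,j}.$$

Let $B=pD+(1-p)A$ and $B_0=h^{-2s}I+A$. Since $p\varepsilon^{-2s}=h^{-2s}$, we have $B\asymp B_0$ in the semidefinite order. Both matrices are bounded below by $ch^{-2s}I$, and $\|B-(1-p)B_0\|\lesssim h^{-2s}$. Therefore $\|Bu\|\asymp\|B_0u\|$ for all $u$, which means $B^2\asymp B_0^2$. Inverting gives $B^{-a}\asymp B_0^{-a}$ for $a=1,2$.

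By (1), $I-F=B^{-1}A$, which proves the last claim. Also,
$$\|Fe_i\|^2=p^2\|B^{-1}(A_{ii}-A)e_i\|^2\asymp I_{2,i}/N,$$
$$\big[P^2(I-(1-p)P)^{-1}\big]_{ii}=A_{ii}^{-1}\big[(D-A)B^{-1}(D-A)\big]_{ii}\asymp I_{1,i}/n .$$
Finally, (10) gives $[P^2]_{ii}\lesssim1/k$, and $\mathcal D_1\gtrsim p\varepsilon^{-d}=n/k$. ∎

Set $\mathcal G'=\mathcal A\cap\mathcal G$ and choose $C_1$ large. Theorem 1, applied conditionally on the points, gives $\mathbb P(\mathcal G')\ge1-n^{-10}$ and
$$\mathbb E[\mathrm{err}\,\mathbf 1_{\mathcal G'}]\asymp\mathbb E\big[\mathbf 1_{\mathcal A}\langle f^*,\varphi(h^2L)f^*\rangle_N\big]+\frac{\mathcal D_2}n .\tag{11}$$
We will estimate the first term through the identity
$$\varphi(h^2\lambda)=4s\int_h^\infty(h/r)^{4s}\,\mathbf 1\{\lambda\ge r^{-2}\}\,\frac{dr}r .\tag{12}$$

### B.3 Proof of Theorem 2

For $\omega\in\mathbb Z^d$, let $\phi_\omega(x)=e^{2\pi\mathrm i\,\omega\cdot x}$. Using Hermitian inner products, define a probability measure $\bar\nu_\omega$ by
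$$\int\psi\,d\bar\nu_\omega=\mathbb E\langle\phi_\omega,\psi(L)\phi_\omega\rangle_N,$$
and put $\mathcal B(\omega)=\int\varphi(h^2\lambda)\,d\bar\nu_\omega$.

Translating all points preserves their law and the matrix $L$. So different frequencies have zero expected cross terms. For $f=\sum_\omega c_\omega\phi_\omega$, this gives
$$\mathbb E\langle f,\varphi(h^2L)f\rangle_N=\sum_\omega|c_\omega|^2\mathcal B(\omega).$$
For upper bounds we may drop the indicator in (11). For a cosine target, dropping it changes the value by $O(N^{-10})$, which is negligible against $\mathcal D_2/n\ge1/n$. Since $\mathcal B(\omega)=\mathcal B(-\omega)$ and $\mathcal B(0)=0$,
$$\mathcal R(\varepsilon)\asymp\sup_{\omega\ne0}\frac{\mathcal B(\omega)}{|\omega|^{2t}}+\frac{\mathcal D_2}n.\tag{13}$$
The Lipschitz bound on $\phi_\omega$ also gives, for a constant $C_2\ge1$,
$$\int\lambda\,d\bar\nu_\omega=\mathbb E\,\mathcal E(\phi_\omega)\le C_2|\omega|^2.\tag{14}$$

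**Lemma 7.** *Let $\omega\ne0$ and $\varepsilon\le r\le1$. Put $m=\int(1+r^2\lambda)^{-1}d\bar\nu_\omega$ and $S(r)=\int_{\varepsilon/2}^rz^{3-d}dz$. Then*
$$\int\Big(\frac1{1+r^2\lambda}-m\Big)^2d\bar\nu_\omega\lesssim\frac{|\omega|^2S(r)}{N\varepsilon^2}.$$

*Proof.* Let $u=(I+r^2L)^{-1}\phi_\omega$. Translation invariance gives $\mathbb E[u_1\mid x_1]=m\phi_\omega(x_1)$. So the left side equals $\mathbb E\operatorname{Var}(u_1\mid x_1)$.

Let $L^{(j)}$ and $u^{(j)}$ be defined on the graph with node $j$ deleted, keeping the factor $1/N$. Since $u^{(j)}$ does not depend on $x_j$, the Efron–Stein inequality and exchangeability give
$$\mathbb E\operatorname{Var}(u_1\mid x_1)\le\frac1N\,\mathbb E\sum_j\sum_{i\ne j}|u_i-u_i^{(j)}|^2 .$$
On the nodes other than $j$,
$$(r^{-2}+L^{(j)})(u^{(j)}-u)=v^j,\qquad v^j_i=N^{-1}W(x_i,x_j)(u_i-u_j).$$
The vector $v^j$ is supported within $\varepsilon$ of $x_j$. On $\mathcal A$, apply Lemma 5(b) at the dyadic levels between $r^{-2}$ and $\varepsilon^{-2}$, and bound $(r^{-2}+\lambda)^{-2}$ by $\varepsilon^4$ above them. This gives
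$$\|(r^{-2}+L^{(j)})^{-1}v^j\|^2\lesssim\varepsilon^dS(r)\|v^j\|^2 .$$
Since $W\lesssim\varepsilon^{-d-2}$,
$$\frac1N\sum_j\|v^j\|^2\lesssim\frac{\mathcal E(u)}{N\varepsilon^{d+2}}\le\frac{\mathcal E(\phi_\omega)}{N\varepsilon^{d+2}} .$$
Now (14) bounds the contribution of $\mathcal A$.

The resolvents are stochastic matrices, so $|u_i|,|u_i^{(j)}|\le1$. Thus $\mathcal A^c$ contributes at most $4N^{-9}$. This is absorbed, because $S(r)/(N\varepsilon^2)\gtrsim\varepsilon^2/k\ge N^{-2}$. ∎

**Upper bound.** If $h>1$, use $\mathcal B\le1$. Assume now that $h\le1$. If $t\le1$, then (14) gives $\mathcal B(\omega)\lesssim\min\{1,h|\omega|\}^2\le(h|\omega|)^{2t}$, which suffices.

Let $t>1$, and put $r_\omega=(2\sqrt{C_2}|\omega|)^{-1}$. For $\varepsilon\le r\le r_\omega$, (14) gives $m\ge3/4$. Lemma 7 and Chebyshev's inequality then give
$$\bar\nu_\omega([r^{-2},\infty))\lesssim\frac{|\omega|^2S(r)}{N\varepsilon^2}.$$
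Insert this into (12), using the trivial bound for $r>r_\omega$. We have $S(r)\lesssim(r/h)^3S(h)$ for $r\ge h$, and $4s>3$. Together with $\mathcal B\le1$, this gives
$$\mathcal B(\omega)\lesssim\min\{1,h|\omega|\}^{4s}+\frac{|\omega|^2S(h)}{N\varepsilon^2}.$$
The first term is at most $(h|\omega|)^{2\tau}$. If $d\ge5$, then $S(h)/(N\varepsilon^2)\asymp\varepsilon^2/k$. If $d\le4$, then
$$\frac{\varepsilon^2}k\lesssim\frac{S(h)}{N\varepsilon^2}\lesssim\frac{h^2}{nh^d}\Big(\frac\varepsilon h\Big)^{2s-2}\big(1+\mathbf 1_{d=4}\log\varrho\big)\lesssim\frac{\mathcal D_2}n .\tag{15}$$
In the last step, the logarithm is absorbed by the power of $\varepsilon/h$ when $s>1$, and by (3) when $s=1$. Equation (13) now gives the upper bound.

**Lower bound $\min\{1,h\}^{2\tau}$.** For $|\omega|=1$, we have $\mathbb E|\langle\phi_\omega,1\rangle_N|^2=1/N$. So Lemma 5(a) gives $\mathcal B(\omega)\gtrsim\min\{1,h\}^{4s}$. This settles the cases $h>1$ and $t\ge2s$.

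For the remaining case, let $\Pi=\Pi_{c_1h^{-2}}$. On $\mathcal A$ its rank is at most $C_3h^{-d}$. Choose $M=\lceil8C_3h^{-d}\rceil$ nonzero frequencies with $|\omega|\lesssim1/h$. We have $M\le N$, because $h^{-d}\le N/k$.

Let $T=\sum_\omega\phi_\omega\langle\phi_\omega,\cdot\rangle_N$, summed over these frequencies. Then $\mathbb E\operatorname{tr}T^2\le M+M^2/N\le2M$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_\omega\|\Pi\phi_\omega\|_N^2\Big]=\mathbb E[\mathbf 1_{\mathcal A}\operatorname{tr}(\Pi T)]\le\sqrt{2MC_3h^{-d}}\le M/2 .$$
So one of these frequencies has $\bar\nu_\omega((c_1h^{-2},\infty))\ge1/4$. It satisfies $\mathcal B(\omega)\gtrsim1$, and it contributes $\gtrsim h^{2t}$ to (13).

**Lower bound $\varepsilon^2/k$.** By the previous bound and (15), we may assume $h\le1$ and $d\ge5$. Put $\gamma=\varepsilon^2/k$. Fix $|\omega|=1$ and $r=r_\omega$, and define $\lambda_*=O(1)$ by $m=(1+r^2\lambda_*)^{-1}$.

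Given $x_1$, the value $(L\phi_\omega)_1$ is $1/N$ times a sum of $N-1$ independent terms. Each term has second moment $\asymp\varepsilon^{-d-2}$ and squared mean $O(\varepsilon^{-2})$. Hence
$$\int(\lambda-\lambda_*)^2d\bar\nu_\omega\ge\mathbb E\operatorname{Var}\big((L\phi_\omega)_1\mid x_1\big)\ge c\,\varepsilon^{-4}\gamma .$$

On the other hand, $|\lambda-\lambda_*|\lesssim(1+\lambda)\,|(1+r^2\lambda)^{-1}-m|$. Split the integral at $a\varepsilon^{-2}$, for a small constant $a$. Use Lemma 7 below this level. Above it, use $\|L\|\lesssim\varepsilon^{-2}$ on $\mathcal A$ and $\|L\|\lesssim N\varepsilon^{-2}$ on $\mathcal A^c$. We obtain
$$c\,\varepsilon^{-4}\gamma\le C(1+a\varepsilon^{-2})^2\gamma+C\varepsilon^{-4}\,\bar\nu_\omega((a\varepsilon^{-2},\infty))+C\varepsilon^{-4}N^{-8}.$$
Here $\gamma\ge1/N$. For small $a$ and $\varepsilon_0$, it follows that $\bar\nu_\omega((a\varepsilon^{-2},\infty))\gtrsim\gamma$. Since $h\ge\varepsilon$, this gives $\mathcal B(\omega)\gtrsim\gamma$. ∎

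### B.4 Proof of Corollary 3

We have $k=nh^d\varrho^{-(d-2s)/(2s)}$. So the condition $k\ge C_0\log N$ says that $h\ge C_0^{1/d}h_3$. For $h\le1$, Theorem 2, (3) and (15) give
$$\mathcal R(\varepsilon)\asymp h^{2\tau}+\frac{h_1^{2\tau+d}}{h^d}+\frac{h_2^{2\tau+d-2}}{h^{d-2}},$$
where the last term is omitted for $d\le4$. For $h>1$, the risk is of order one.

Put $h_*=\max(h_1,h_2,h_3)$. Every admissible bandwidth therefore has risk $\gtrsim\min\{1,h_*\}^{2\tau}$.

If $h_*$ is below a small constant, take $h=Ch_*$. This choice is admissible. For $s<d/2$ the third admissibility condition follows from the second, and for $s>d/2$ it follows from $nh_1^d\gg\log n$. Its risk is $O(h_*^{2\tau})$. Otherwise take $\varepsilon=\varepsilon_0$, which is admissible for large $n$ and has risk $O(1)$.

The remaining statements follow by comparing each $h_i^{2\tau}$ with $n^{-2t/(2t+d)}$. ∎

### B.5 Proof of Theorem 4

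Define $\mathcal Lv(x)=\int W(x,y)(v(x)-v(y))\,d\mu(y)$.

**Step 1: The population operator.** Uniformly in $\varepsilon\le\varepsilon_0$, for each integer $j\ge0$,
$$\|\mathcal Lv\|_{H^j}\le C_j\|v\|_{H^{j+2}},\qquad\iint W(x,y)(v(x)-v(y))^2\,d\mu\,d\mu\lesssim\|v\|_{H^1}^2.\tag{16}$$

To see this, apply the Morse lemma with parameters to $\mathrm{dist}(x,\cdot)^2$. Locally in $x$, it gives jointly smooth charts $\Phi(x,z)$ with $\Phi(x,0)=x$ and $\mathrm{dist}(x,\Phi(x,z))=|z|$. Let $J(x,z)$ be the density of $\mu$ in this chart, and put $G(x,z)=(v(x)-v(\Phi(x,z)))J(x,z)$.

We have $G(x,0)=0$, and the linear term in $z$ integrates to zero against $\eta(|z|)$. So
$$\mathcal Lv(x)=\int\!\!\int_0^1(1-a)\,\eta(|z|)\,\partial_z^2G(x,a\varepsilon z)[z,z]\,da\,dz .$$
For small $z$, the maps $x\mapsto\Phi(x,z)$ are diffeomorphisms onto their images, with uniformly bounded derivatives and inverses. Differentiating in $x$ and applying Minkowski's inequality proves the first bound in (16). The same argument with a first-order expansion proves the second.

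**Step 2: The sampling error.** Let $T=(I+r^2L)^{-1}$. We claim that for smooth $v$,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|r^2T(L-\mathcal L)v\|_N^2\big]\lesssim\frac{r^2\|v\|_{H^1}^2+r^4\|v\|_{H^2}^2}k.\tag{17}$$
Put $\delta=\mu_N-\mu$ and
$$Z_\beta(x)=\int_{U_\beta}W(x,y)(v(x)-v(y))\,d\delta(y),\qquad Y_\beta=\int_{U_\beta}\mathcal Lv\,d\delta .$$
For any vector $u$, write $u(x)=(u(x)-\bar u(y))+\bar u(y)$. In the second part, substitute $\mu_N=\mu+\delta$ and use the antisymmetry of $W(x,y)(v(x)-v(y))$. This gives
$$\langle(L-\mathcal L)v,u\rangle_N=\sum_\beta\int Z_\beta\,(u-\bar u_\beta)\,d\mu_N+\frac12\sum_\beta\int Z_\beta\,(\bar u_\beta-\bar u)\,d\delta-\sum_\beta\bar u_\beta Y_\beta .$$

The function $Z_\beta$ vanishes on $U_\alpha$ unless $\alpha\sim\beta$. On $\mathcal A$, Cauchy–Schwarz and (8) therefore bound the right side by $C\varepsilon Z\,\mathcal E(u)^{1/2}+CY\|u\|_N$, where
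$$Z^2=\sum_\beta\int Z_\beta^2\,d(\mu_N+\mu),\qquad Y^2=\varepsilon^{-d}\sum_\beta Y_\beta^2 .$$
Take $u=r^2Tu'$ with $\|u'\|_N=1$. Then $\mathcal E(u)\le r^2$ and $\|u\|_N\le r^2$. So the norm in (17) is $\lesssim r\varepsilon Z+r^2Y$.

Computing second moments of the independent sums, conditionally on $x_i$ when $x=x_i$, and using (16), we get
$$\mathbb EZ^2\le\frac2N\iint W^2(v(x)-v(y))^2\,d\mu\,d\mu\lesssim\frac{\|v\|_{H^1}^2}{k\varepsilon^2},\qquad\mathbb EY^2\le\frac{\|\mathcal Lv\|_{L^2(\mu)}^2}k\lesssim\frac{\|v\|_{H^2}^2}k .$$
This proves (17).

**Step 3: The bias.** Expand $f^*$ in Laplace–Beltrami eigenfunctions, with coefficients $c_l$. Let $\zeta_l$ be one plus the corresponding eigenvalue, so that $\|f^*\|_{H^t}^2=\sum_l\zeta_l^tc_l^2$.

For $r\in[h,1]$, let $v$ be the part of $f^*$ with $\zeta_l\le r^{-2}$. Then $r^j\|v\|_{H^j}\le1$ for every $j\ge0$. Fix an integer $q>s$. The matrices $T$ and $I-T=r^2TL$ are commuting contractions. Replacing $L$ by $\mathcal L$ one factor at a time gives
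$$\|(I-T)^qv\|_N\le r^{2q}\|\mathcal L^qv\|_N+\sum_{j<q}r^{2j}\|r^2T(L-\mathcal L)\mathcal L^jv\|_N .$$
On eigenvectors with $\lambda\ge r^{-2}$, the matrix $I-T$ is at least $1/2$. Using (16), (17) and $\mathbb E\|f^*-v\|_N^2=\|f^*-v\|_{L^2(\mu)}^2$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\mathbf 1_{[r^{-2},\infty)}(L)f^*\|_N^2\big]\lesssim\sum_lc_l^2\min\{1,r^2\zeta_l\}^{2q}+\frac1k .$$
This also holds trivially for $r>1$. Since $q>s$, integrating it in (12) gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\langle f^*,\varphi(h^2L)f^*\rangle_N\big]\lesssim\sum_lc_l^2\min\{1,h^2\zeta_l\}^{2s}+\frac1k\le h^{2\tau}+\frac1k .$$
Together with (11), this proves the first claim.

For the second claim, the stated bandwidth has $h=n^{-1/(2t+d)}$. Since $s>d/2$,
$$\mathcal D_1\asymp\mathcal D_2\asymp h^{-d},\qquad k=n^{2t/(2t+d)}\varrho^{1-d/(2s)} .$$
Thus $k\ge nh^d$, and $k$ is at least a fixed positive power of $N=n\varrho$. So the bandwidth is admissible for large $n$, uniformly in $N\ge2n$, and all three terms are $O(n^{-2t/(2t+d)})$. ∎
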